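# UNIT NORMALIZATION, MIXTURE ENERGY, AND THE LOG-ODDS OF HALLUCINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local mixture energy detects hallucinations by reconstructing a hidden state once from correct-answer references and once from incorrect-answer references. We determine what the difference of the two energies estimates. For unit-normalized states, the population gap tends to twice the log-odds of hallucination as the residual scale $\varepsilon$ vanishes. This holds for every state distribution with continuous log-odds, and it can fail without normalization. We then find exactly how fast $\varepsilon$ may vanish with $n$ references. In dimension at least five, the detector using all references approaches the optimal AUROC for every such distribution if and only if $\varepsilon_n\to0$ and $\varepsilon_n\gtrsim\log\log n/\log^2n$. Faster schedules fail for a generic distribution. For states on a $d$-dimensional manifold, the detector with $k=o(n)$ neighbors per class recovers the log-odds if and only if $1\ll n\varepsilon^{d/4}\ll k$. It attains the optimal rate $n^{-2/(d+4)}$ for twice-differentiable log-odds.

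## 1 INTRODUCTION

A system that estimates hallucination risk before answering can decide when to retrieve evidence or abstain. Such decisions depend on what the risk score means. A trained probe inherits its meaning from its loss, and a neighbor vote estimates a local error frequency. A score built from reconstruction costs has no comparable interpretation, and it is not evident that more labeled data will make its ranking correct.

Anonymous (2027) introduces a score of this kind. The detector normalizes a pre-generation state, reconstructs it from nearby references of each outcome, and subtracts the two costs. It outperforms five-neighbor voting in all 21 reported evaluations. That paper identifies each cost with a Cramér rate function, but it gives no statistical guarantee. A rate function measures how unlikely a point is as the *average* of many samples, whereas optimal detection depends on how likely it is as a *single* sample. Does the difference of two reconstruction energies nevertheless recover the probability of an error?

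We show that it does, and that the reason is the normalization step. A mixture of unit vectors can reconstruct a unit vector only by concentrating near it. The two optimal mixtures therefore localize, and the energy gap converges to twice the log-odds. No density or manifold structure is needed.

With finitely many references, accurate reconstruction has a price. The optimizer can exploit a reference so rare that it has been observed in only one class. Our main theorem locates the resulting boundary at $\varepsilon_n\asymp\log\log n/\log^2n$. In particular, no polynomially decreasing residual scale works for all distributions. On manifolds, restricting to neighbors permits polynomial schedules, and we determine all of them.

## 2 Related Work

**Classification by reconstruction.** Vincent & Bengio (2001) classify by distance to class-wise local hulls, and Wright et al. (2009) compare class-wise residuals of a sparse reconstruction. Shen et al. (2020) prove consistency for a variant of the latter when the classes occupy non-overlapping subspaces, so that the Bayes error is zero. The closest objective is that of Gupta et al. (2006). They balance reconstruction error against the entropy of the weights and prove consistency results for the resulting classifier. Their weights are computed on pooled neighbors and used to average labels. Local mixture energy solves one problem per class and keeps only the optimal values. We know of no earlier result showing that these values recover the posterior of overlapping classes.

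**Depth and rate functions.** The Cramér transform is closely related to half-space depth; see Pafis (2026) for convex bodies. Maximum-depth classifiers attain the Bayes risk under elliptical location models (Ghosh & Chaudhuri, 2005). Paindaveine & Van Bever (2015) obtain nonparametric consistency by using depth to select neighbors and then voting. On the sphere, we find that the rate functions can be compared directly. The localization argument is the classical one behind Korovkin's theorem and Bauer's characterization of extreme points (Phelps, 2001).

**Consistency and local estimation.** Stone (1977) gives distribution-free consistency conditions for local averaging. They do not apply to the energy gap, which is nonlinear in the labels. The breakdown of empirical exponential averages under growing tilts is studied by Ben Arous et al. (2005). Here the tilt is chosen by the detector, and its size must be determined. On manifolds, the detector behaves like a local likelihood estimator (Hjort & Jones, 1996; Loader, 1996).

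## 3 Energy Gaps and Representation Geometry

Let $Z$ be a state on the unit sphere $\mathbb S\subset\mathbb R^D$, and let $Y=1$ indicate an incorrect answer. Write $\mu$ for the law of $Z$, and set

$$\eta(z)=\Pr(Y=1\mid Z=z),\qquad \ell(z)=\log\frac{\eta(z)}{1-\eta(z)}.$$

Call the law of $(Z,Y)$ *regular* if $\eta$ is continuous with values in $(0,1)$. This places no restriction on $\mu$. The references are $n$ independent copies of $(Z,Y)$. We treat the normalization map as fixed and the parameters $\varepsilon=\varepsilon_n\in(0,1]$ and $k=k_n$ as deterministic.

For the $k$ nearest references $z_{c,1},\dots,z_{c,k}$ of class $c\in\{0,1\}$, Anonymous (2027) defines

$$E_c(z)=\min_{w\in\Delta_k}\Big\{2\sum_{i}w_i\log(kw_i)+\frac1\varepsilon\Big\|z-\sum_iw_iz_{c,i}\Big\|^2\Big\},\tag{1}$$

where $\Delta_k$ is the probability simplex. The risk score is a positive multiple of $E_0(z)-E_1(z)$.

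The population energies replace the uniform measure on the references by $\mu_0=(1-\eta)\mu$ and $\mu_1=\eta\mu$. Each may diverge as $\varepsilon\to0$, at a rate that depends on the fine structure of $\mu$. Their difference satisfies

$$E^\varepsilon_{\mu_0}(z)-E^\varepsilon_{\mu_1}(z)\longrightarrow2\ell(z)\qquad\text{for every }z\in\operatorname{supp}\mu.\tag{2}$$

The mechanism is an identity for a probability measure $\nu$ on $\mathbb S$ with mean $\bar\nu$:

$$\int\|x-z\|^2\,d\nu(x)=2\langle z,z-\bar\nu\rangle.\tag{3}$$

A small residual forces a small spread. Theorem 1 in Appendix B gives an error bound and a converse. A compact state space has property (2) for all regular laws exactly when none of its points is a mixture of the others.

## 4 Detection with the Full Reference Set

**The exact threshold.** Equal neighbor counts cannot recover the log-odds for every distribution: if $\mu$ is a point mass, both energies in (1) vanish. We therefore first let each class use all of its $n_c$ references. Let $S_n$ be the resulting gap plus $2\log(n_1/n_0)$, a constant that does not affect the ranking.

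For $D\ge5$, the AUROC of $S_n$ approaches the optimal AUROC for every regular law if and only if

$$\varepsilon_n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\varepsilon_n\log^2n}{\log\log n}>0.\tag{4}$$

Under (4), $S_n(Z)\to2\ell(Z)$ almost surely. If $\varepsilon_n$ vanishes faster, then for every nonconstant $\eta$, the ranking fails on a dense $G_\delta$ set of state distributions. Theorem 2 in Appendix C contains the statement and proof.

**Origin of the two logarithms.** Moving a mixture a distance $t$ toward a reference seen only once costs about $t\log n$ in the weight penalty. Leaving that distance unreconstructed costs about $t^2/\varepsilon$. A single reference thus matters once the residual exceeds $\varepsilon\log n$.

Typical population residuals are at most of order $\sqrt{\varepsilon\log(1/\varepsilon)}$. We show that this order can occur at nearly all test states. The construction uses the classical fact that a four-dimensional polytope can have quadratically many edges, and it places one test state just outside each edge. Equating the two scales gives (4).

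## 5 Detection with Nearest References

**The exact window.** Let $S_{n,k}=E_0-E_1$ be the original gap, with $k/n\to0$. Suppose the states have a positive continuous density on a $d$-dimensional submanifold of $\mathbb S$. Then $S_{n,k}$ recovers $2\ell$ for every such regular law if and only if

$$m_n:=n\varepsilon_n^{d/4}\to\infty\qquad\text{and}\qquad m_n/k_n\to0.\tag{5}$$

The detector has an implicit bandwidth $\varepsilon^{1/4}$, and $m_n$ is the order of the number of references within it. The neighborhood must extend well beyond this bandwidth.

**Rate of convergence.** If (5) holds and $\ell$ is twice differentiable at $z$, then

$$S_{n,k}(z)-2\ell(z)=O_P\Big(\sqrt{\varepsilon_n}+m_n^{-1/2}+e^{-(k_n/m_n)^{2/d}/C}\Big).\tag{6}$$

Taking $\varepsilon_n=n^{-4/(d+4)}$ and $k_n\ge m_n\log^dn$ gives $n^{-2/(d+4)}$, the optimal pointwise rate for this smoothness (Stone, 1980). As with local linear regression (Fan, 1992), the state density need not be differentiable. Theorem 3 in Appendix D proves both claims.

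## 6 Discussion

Normalization turns a comparison of reconstruction costs into a likelihood ratio. Under (4) or (5), the logistic function of half the corresponding score estimates the hallucination probability without a fitted calibration map. The distance between the two conditions shows how much the detector depends on regular geometry. For general distributions, a single rare reference can reverse the score of a whole cluster.

These results are asymptotic in fixed dimension. They do not account for the particular AUROC values measured with about a thousand references, and they do not cover discontinuous log-odds or deterministic labels. For $D\le4$, we prove that (4) is sufficient but do not determine whether it is necessary.

## Reproducibility statement

Appendices A–D contain all assumptions and proofs. No experiments were run.

## AI use statement

An AI system derived the results and wrote this manuscript.

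## A Mixture Energy

**Energy of a measure.** Let $\mathcal X\subset\mathbb R^D$ be compact, let $z\in\mathcal X$, and let $\alpha$ be a nonzero measure on $\mathcal X$ of mass at most one. For a probability measure $\nu\ll\alpha$, write $\mathrm{KL}(\nu\|\alpha)=\int\log(d\nu/d\alpha)\,d\nu\ge0$. Define

$$E^\varepsilon_\alpha(z)=\min_\nu\big\{2\,\mathrm{KL}(\nu\|\alpha)+\varepsilon^{-1}\|z-\bar\nu\|^2\big\}.\tag{7}$$

The uniform measure on $k$ references gives (1). Multiplying $\alpha$ by $\lambda>0$ subtracts $2\log\lambda$ from the energy. Set

$$M_\alpha(v)=\int e^{\langle v,x-z\rangle}d\alpha(x),\qquad F_\alpha(v)=\log M_\alpha(v)+\tfrac\varepsilon2\|v\|^2.\tag{8}$$

The function $F_\alpha$ is $\varepsilon$-strongly convex. Let $v_\alpha$ be its minimizer. The duality below appears for finite reference sets in Anonymous (2027, Appendix E.3).

**Proposition 1** (Dual form and residual bound)**.** *The minimum in (7) is attained at a unique $\nu_\alpha$, and*

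$$E^\varepsilon_\alpha(z)=-2\min_vF_\alpha(v),\qquad z-\bar\nu_\alpha=\varepsilon v_\alpha.\tag{9}$$

*For every closed ball $B(z,r)$,*

$$\varepsilon\|v_\alpha\|^2\le E^\varepsilon_\alpha(z)\le-2\log\alpha(B(z,r))+r^2/\varepsilon.\tag{10}$$

*The energy is jointly continuous in $(\alpha,z,\varepsilon)$, with the weak topology on $\alpha$.*

*Proof.* Let $d\nu_v=e^{\langle v,x-z\rangle}d\alpha/M_\alpha(v)$. Expanding the right-hand side verifies

$$2\,\mathrm{KL}(\nu\|\alpha)+\frac{\|z-\bar\nu\|^2}\varepsilon+2F_\alpha(v)=2\,\mathrm{KL}(\nu\|\nu_v)+\frac{\|z-\bar\nu-\varepsilon v\|^2}\varepsilon.$$

Since $\nabla F_\alpha(v)=\bar\nu_v-z+\varepsilon v$, the right-hand side at $v=v_\alpha$ vanishes exactly for $\nu=\nu_{v_\alpha}$. This proves (9). Dropping the KL term gives the lower bound in (10), and conditioning $\alpha$ on the ball gives the upper bound. Finally, $F$ is jointly continuous and $\|v_\alpha\|\le\operatorname{diam}(\mathcal X)/\varepsilon$, so its minimum is continuous. □

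**Convex random functions.** We use the convexity lemma of Pollard (1991). If random convex functions converge pointwise in probability to a finite deterministic function on an open convex set, then they converge uniformly in probability on its compact subsets. Suppose also that the functions are convex on the whole space and the limit has a unique minimizer in that set. Comparing values on a small sphere around it shows that global minimizers exist with probability tending to one, and that the minimizers and minimum values converge.

## B Energy Gap and Normalization

Regular laws on $\mathcal X$ are defined as in Section 3. Write $\nu_c=\nu_{\mu_c}$.

**Theorem 1** (Population gap)**.** *The limit (2) holds for every regular law on $\mathcal X$ if and only if every point of $\mathcal X$ is an extreme point of $\operatorname{conv}\mathcal X$. If $\mathcal X=\mathbb S$ and*

$$|\ell(x)-\ell(z)-\langle q,x-z\rangle|\le\tfrac L2\|x-z\|^2\quad\text{on }\operatorname{supp}\mu\tag{11}$$

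*for some vector $q$ and constant $L$, then*

$$\big|E^\varepsilon_{\mu_0}(z)-E^\varepsilon_{\mu_1}(z)-2\ell(z)\big|\le2(\|q\|+L)\max_c\|z-\bar\nu_c\|.\tag{12}$$

*Proof.* We have $\mathrm{KL}(\nu\|\mu_0)=\mathrm{KL}(\nu\|\mu_1)+\int\ell\,d\nu$. Using each class's optimizer in the other class's problem gives

$$2\int\ell\,d\nu_0\le E^\varepsilon_{\mu_0}(z)-E^\varepsilon_{\mu_1}(z)\le2\int\ell\,d\nu_1.\tag{13}$$

Integrating (11) and applying (3) proves (12).

For $z\in\operatorname{supp}\mu$, equations (9) and (10) give $\|z-\bar\nu_c\|^2\le r^2+o(1)$ for every $r>0$ as $\varepsilon\to0$. Every weak limit point of $\nu_c$ therefore has mean $z$. If $z$ is extreme, the only such probability measure is $\delta_z$ (Phelps, 2001, Proposition 1.4). Then (13) gives (2).

If $z$ is not extreme, it is the mean of a finitely supported probability measure $\sigma$ on $\mathcal X\setminus\{z\}$. Take $\mu=(\delta_z+\sigma)/2$, with $\eta(z)=2/3$ and $\eta=1/3$ on $\operatorname{supp}\sigma$. Both class measures have mass $1/2$ and barycenter $z$. Both energies at $z$ equal $2\log2$ for every $\varepsilon$, although $\ell(z)\ne0$. □

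## C The Full Reference Set and the Exact Threshold

### C.1 Assumptions and main theorem

Let $\hat\mu_c=n^{-1}\sum_{i:Y_i=c}\delta_{Z_i}$. The score of Section 4 is $S_n=E^{\varepsilon_n}_{\hat\mu_0}-E^{\varepsilon_n}_{\hat\mu_1}$, with $S_n=0$ if a class is empty.

Let $(Z,Y)$ and $(Z',Y')$ be independent test pairs, and put $\psi(x)=\mathbf 1\{x>0\}+\frac12\mathbf 1\{x=0\}$. The expected AUROC is

$$A_n=\mathbb E\big[\psi(S_n(Z)-S_n(Z'))\mid Y=1,Y'=0\big].$$

Let $A^*$ be the AUROC of $\eta$, and let $p=\Pr(Y=1)$. Symmetrizing in the test pairs gives the standard identity (Clémençon et al., 2008)

$$p(1-p)(A^*-A_n)=\mathbb E\big[(\eta(Z)-\eta(Z'))_+\,\psi(S_n(Z')-S_n(Z))\big].\tag{14}$$

**Theorem 2** (Distribution-free consistency)**.** *Let $D\ge5$. The following are equivalent.*

1. *The schedule satisfies (4).*
2. *For every regular law on $\mathbb S$, $S_n(Z)\to2\ell(Z)$ almost surely.*
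3. *For every regular law on $\mathbb S$, $A_n\to A^*$.*

*Suppose that $\varepsilon_n\to0$ but (4) fails. Fix a nonconstant continuous $\eta:\mathbb S\to[\eta_0,1-\eta_0]$ with $\eta_0>0$. Then for all $\mu$ in a dense $G_\delta$ set in the weak topology,*

$$\limsup_n\,(A^*-A_n)\ge\tfrac14\eta_0^2\,(A^*-\tfrac12)>0.$$

Statement 2 implies statement 3 by (14) and dominated convergence. Section C.2 proves that 1 implies 2 in every dimension. Sections C.3–C.5 prove that 3 implies 1, together with the last assertion.

The function $\varepsilon\mapsto\varepsilon\log^2n/\log(1/\varepsilon)$ is increasing on $(0,1)$. At $\varepsilon=\lambda\log\log n/\log^2n$, it tends to $\lambda/2$. Given $\varepsilon_n\to0$, the second condition in (4) is therefore equivalent to

$$\varepsilon_n^{-1}\log(1/\varepsilon_n)=O(\log^2n).\tag{15}$$

### C.2 Convergence above the threshold

Cover $\mathbb S$ by $O(2^{jD})$ sets of diameter at most $2^{-j}$. The points with $\mu(B(z,2^{-j}))<2^{-j(D+1)}$ then have total mass $O(2^{-j})$. By Borel–Cantelli, $\mu$-almost every $z$ satisfies $-\log\mu(B(z,r))=O(\log(1/r))$ as $r\to0$.

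Fix such a $z$ and a class $c$. Equation (10) with $r=\sqrt{\varepsilon_n}$, followed by (15), gives $\|v_{\mu_c}\|=O(\log n)$. Hence, for a constant $K$ and all large $n$,

$$B_n:=B(v_{\mu_c},\varepsilon_n^{-1/2})\subset\{v:\|v\|\le K\log n\}.$$

By compactness, the masses $\mu_c(B(x,1/(4K)))$ for $x\in\operatorname{supp}\mu$ have a lower bound $b_0>0$. For such $x$ and $\|v\|\le K\log n$,

$$M_{\mu_c}(v)\ge b_0\,n^{-1/4}e^{\langle v,x-z\rangle}.$$

Thus $M_{\hat\mu_c}(v)/M_{\mu_c}(v)$ is an average of $n$ independent variables with mean one and values in $[0,n^{1/4}/b_0]$. By Hoeffding's inequality, it differs from one by more than $n^{-1/8}$ with probability at most $2\exp(-2b_0^2n^{1/4})$.

Both functions $\log M$ are 2-Lipschitz in $v$. A union bound over a $1/n$-net of polynomial size and Borel–Cantelli give

$$\sup_{\|v\|\le K\log n}|F_{\hat\mu_c}(v)-F_{\mu_c}(v)|\to0\quad\text{almost surely}.\tag{16}$$

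Strong convexity gives $F_{\mu_c}\ge\min F_{\mu_c}+1/2$ on the boundary of $B_n$. The convex function $F_{\hat\mu_c}$ therefore eventually has its minimizer in $B_n$. By (9) and (16), the empirical and population energies differ by $o(1)$. Theorem 1 and Fubini's theorem give statement 2.

### C.3 The residual scale must vanish

Suppose $\varepsilon_n\to\varepsilon>0$ along a subsequence. For a unit vector $e$, take

$$\mu_1=\tfrac13\delta_e+\tfrac16\delta_{-e},\qquad\mu_0=\tfrac16\delta_e+\tfrac13\delta_{-e}.$$

At $z=e$, equation (9) gives $v_{\mu_1}=\lambda e$ with $\lambda>0$. At this vector, $M_{\mu_1}-M_{\mu_0}=(1-e^{-2\lambda})/6>0$. The population gap is therefore positive at $e$, and by symmetry it is negative at $-e$.

Move a small amount of mass to a point $e'$ close to $e$, and set $\eta(e')=1/4$. By continuity, the gap is positive at $e'$ and negative at $-e$, although $\eta(e')<\eta(-e)=1/3$. The empirical scores converge to these gaps along the subsequence. By (14), statement 3 fails.

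### C.4 One reference controls a cluster

Suppose $\varepsilon_n\to0$ and (15) fails. In this subsection and the next, limits are taken along a subsequence on which $\varepsilon\log^2n/\log(1/\varepsilon)\to0$. Set

$$N=\lfloor\min(n,1/\varepsilon)^{1/20}\rfloor,\qquad b=\log N,\qquad t=\sqrt{\varepsilon b},\qquad r=N^3t.$$

Then

$$N\to\infty,\qquad r\to0,\qquad r^2=o(t),\qquad t\log n=o(b).\tag{17}$$

The middle two claims follow from $N^6t\le\varepsilon^{1/5}\sqrt{\log(1/\varepsilon)}$. For the last, $(t\log n/b)^2=\varepsilon\log^2n/b$. This tends to zero by the choice of subsequence when $1/\varepsilon\le n$, and it is $O(\log n/n)$ otherwise.

**Construction.** Fix a finitely supported probability measure $\mu^\circ=\sum_a\pi_a\delta_{x_a}$ on $\mathbb S$, with $\pi_a>0$. Let $\Delta\in(0,1]$ be a lower bound on the distances between its atoms. Put

$$\gamma=\Delta/12,\qquad\kappa=\gamma^2/36,\qquad R=\gamma/12.$$

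For each $a$, choose orthonormal vectors $e_1,\dots,e_4$ perpendicular to $x_a$. This is where $D\ge5$ is used. For $y\perp x_a$ and $1\le i,j\le N$, define

$$\phi(y)=y+\sqrt{1-\|y\|^2}\,x_a,\qquad u_i=\cos\tfrac iN\,e_1+\sin\tfrac iN\,e_2,\qquad u_j'=\cos\tfrac jN\,e_3+\sin\tfrac jN\,e_4.$$

Replace the atom $x_a$ by a cluster consisting of:

- $2N$ *vertices* $\phi(2ru_i)$ and $\phi(2ru_j')$, each of mass $\pi_a/(2Nb)$;
- one *outlier* $o_a=\phi(Re_1)$, of mass $1/n$;
- $N^2$ *bulk points* $z_{ij}=\phi(r(u_i+u_j')+te_1)$, which share the remaining mass equally.

Call the resulting measure $\mu^{(n)}$. The bulk points of cluster $a$ approach $x_a$ and carry mass $\pi_a-o(1)$, so $\mu^{(n)}\to\mu^\circ$ weakly.

Draw $n$ references from $\mu^{(n)}$ and label them using $\eta$. Let $H_n$ be the event that, in both classes, every vertex and bulk point has empirical mass within a factor two of its expectation. There are $O(N^2)$ such points, each with class mass at least a constant times $N^{-2}$. Chebyshev's inequality gives $\Pr(H_n^c)=O(N^4/n)\to0$.

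**Proposition 2** (Effect of the outlier)**.** *On $H_n$, uniformly over the bulk points $z$ of cluster $a$,*

$$E^\varepsilon_{\hat\mu_c}(z)\le(2+\kappa/4+o(1))\,b\quad\text{if }\hat\mu_c(\{o_a\})>0,$$

$$E^\varepsilon_{\hat\mu_c}(z)\ge(2+2\kappa-o(1))\,b\quad\text{if }\hat\mu_c(\{o_a\})=0.$$

*Proof.* Let $z=z_{ij}$, and call $\phi(2ru_i)$ and $\phi(2ru'_j)$ its two parents.

If the outlier is present, give it weight $\delta=t/R$ and give each parent weight $(1-\delta)/2$. By (17), the KL term is at most

$$\log(Nb)+O(1)+\delta\log n=(1+o(1))\,b.$$

The residual perpendicular to $x_a$ is $\delta r(u_i+u_j')$, whose norm is $o(t)$. The residual along $x_a$ has size at most $\delta R^2+O(r^2)=Rt+o(t)$. The reconstruction cost is therefore at most $(R^2+o(1))b$. Since $R^2=\kappa/4$, the first bound follows.

If the outlier is absent, let $w=x_a+\gamma(u_i+u_j')$, so that $\|w\|^2\le2$. Every vertex or bulk point $\phi(y)$ of cluster $a$ satisfies

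$$\langle w,\phi(y)\rangle=1+\gamma\langle u_i+u_j',y\rangle+O(r^2).$$

The inner product on the right equals $2r+t\cos(i/N)\ge2r+t/2$ at $z$, and it equals $2r$ at the parents. At every other vertex or bulk point, it falls below its value at $z$ by at least $r(1-\cos(1/N))\ge Nt/3$.

A point $x$ of another cluster, including its outlier, has $\|x-x_a\|\ge\Delta/2$. Hence

$$\langle w,x-x_a\rangle\le-\tfrac12\|x-x_a\|^2+\sqrt2\gamma\|x-x_a\|\le-\Delta^2/16.$$

Since $z\to x_a$, $Nt\to0$, and $r^2=o(t)$, for large $n$ we obtain

$$\langle w,z-x\rangle\ge\begin{cases}\gamma t/3&\text{at the two parents},\\ \gamma Nt/4&\text{at every other }x\in\operatorname{supp}\hat\mu_c\setminus\{z\}.\end{cases}\tag{18}$$

Take $v=\gamma tw/(6\varepsilon)$. Then $\varepsilon\|v\|^2\le2\kappa b$. Separating $z$, its parents, and the remaining points gives

$$M_{\hat\mu_c}(v)\le\frac2{N^2}+\frac2{Nb}N^{-2\kappa}+N^{-\kappa N}=O(N^{-1-2\kappa}).$$

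By (9), the energy is at least $-2F_{\hat\mu_c}(v)\ge(2+4\kappa)b-2\kappa b-O(1)$. □

Suppose that $H_n$ holds, $n$ is large, and $o_a$ is sampled exactly once. On all bulk points of its cluster, $S_n\ge\kappa b$ if its label is 1, and $S_n\le-\kappa b$ if its label is 0.

### C.5 Passing to a fixed distribution

The measure $\mu^{(n)}$ depends on $n$. To obtain a single distribution, define

$$G(\mu)=\mathbb E(\eta(Z)-\eta(Z'))_+,\qquad Q_n(\mu)=\mathbb E\big[(\eta(Z)-\eta(Z'))_+\mathbf 1\{S_n(Z)<S_n(Z')\}\big].$$

Because $\eta$ is continuous, the joint law of the labeled references and test states depends weakly continuously on $\mu$. By Proposition 1, the score is continuous in these variables, so the indicator is that of an open set. Thus $G$ is continuous, $Q_n$ is lower semicontinuous, and

$$U_j=\bigcup_{n\ge j}\big\{\mu:Q_n(\mu)>\tfrac18\eta_0^2\,G(\mu)\big\}$$

is open.

Finitely supported measures $\mu^\circ$ with $G(\mu^\circ)>0$ are dense, since $\eta$ is nonconstant. Apply Section C.4 to one of them. For $a\ne a'$, consider the event that $o_a$ and $o_{a'}$ are each sampled exactly once, with labels 0 and 1 respectively. Its probability is at least

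$$n(n-1)(\eta_0/n)^2(1-2/n)^{n-2}\longrightarrow e^{-2}\eta_0^2.$$

On its intersection with $H_n$, every bulk point of cluster $a$ ranks below every bulk point of cluster $a'$. Summing over pairs of clusters gives

$$\liminf Q_n(\mu^{(n)})\ge e^{-2}\eta_0^2\,G(\mu^\circ).$$

Since $e^{-2}>1/8$, we have $\mu^{(n)}\in U_j$ for large $n$. Hence $U_j$ is dense.

The probability measures on $\mathbb S$ form a compact metrizable space. By Baire's theorem, $\bigcap_jU_j$ is a dense $G_\delta$. Each of its members satisfies $Q_n>\eta_0^2G/8$ infinitely often, which forces $G>0$ because $Q_n\le G$. Equation (14) gives $p(1-p)(A^*-A_n)\ge Q_n$. The same identity for a constant score gives $p(1-p)(A^*-\frac12)=G/2$. This completes the proof of Theorem 2. □

## D Nearest References and the Exact Window

### D.1 Assumptions and main theorem

Fix $1\le d<D$. A *manifold law* is a regular law whose states have a positive continuous density $f$ on a compact $d$-dimensional $C^2$ submanifold $\mathcal M\subset\mathbb S$ without boundary. Write $f_1=\eta f$ and $f_0=(1-\eta)f$. Set $S_{n,k}=0$ if a class has fewer than $k$ references. The constant $C$ may depend on the law and on $z$, and it may change between occurrences.

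**Theorem 3** (Neighbor count and residual scale)**.** *Assume $k_n/n\to0$. Then $S_{n,k}(Z)\to2\ell(Z)$ in probability for every manifold law if and only if (5) holds. Under (5), the expected AUROC tends to $A^*$, and (6) holds at every $z\in\mathcal M$ satisfying (11).*

### D.2 Rescaling the dual problem

Assume (5), and fix $z\in\mathcal M$ with tangent space $T$. Nearby points have the form $x=z+u+g(u)$, where $u\in T$ and $g(u)\in T^\perp$. For $\omega\in T^\perp$,

$$\langle\omega,g(u)\rangle=-\tfrac12\langle u,\Gamma_\omega u\rangle+o(\|\omega\|\|u\|^2),$$

where $\Gamma_\omega$ is symmetric and linear in $\omega$. The constraint $\|x\|=1$ gives $z\in T^\perp$ and $\Gamma_z=I$. Thus $\Omega=\{(\theta,\omega)\in T\times T^\perp:\Gamma_\omega\succ0\}$ is open, convex, and nonempty. On $\Omega$, define

$$\begin{aligned}\Psi(\theta,\omega)&=\log\int_Te^{\langle\theta,y\rangle-\frac12\langle y,\Gamma_\omega y\rangle}dy+\tfrac12\|\omega\|^2\\&=\tfrac d2\log2\pi+\tfrac12\langle\theta,\Gamma_\omega^{-1}\theta\rangle-\tfrac12\log\det\Gamma_\omega+\tfrac12\|\omega\|^2.\end{aligned}$$

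The sum of the last two terms is strictly convex in $\omega$ and diverges at the boundary and at infinity. Hence $\Psi$ has a unique minimizer $\xi^*=(0,\omega^*)$.

Put $h=\varepsilon^{1/4}$, so that $h^d=m_n/n\to0$. For $\xi=(\theta,\omega)$, substitute $v=\theta/h+\omega/h^2$. With $\Phi(x)=(u/h,g(u)/h^2)$,

$$\langle v,x-z\rangle=\langle\xi,\Phi(x)\rangle,\qquad\varepsilon\|v\|^2=h^2\|\theta\|^2+\|\omega\|^2.$$

Choose a closed ball $\mathcal B\subset\Omega$ centered at $\xi^*$. On a sufficiently small fixed neighborhood $U$ of $z$, we have $\langle\omega,g(u)\rangle\le-\|u\|^2/C$ for all $\xi\in\mathcal B$. Consequently,

$$(1+\|\Phi(x)\|)\,e^{\langle\xi,\Phi(x)\rangle}\le Ce^{-\|u\|^2/(Ch^2)},\qquad x\in U,\ \xi\in\mathcal B.\tag{19}$$

Since $k\to\infty$ and $k/n\to0$, with probability tending to one the $k$ neighbors of class $c$ lie in $U$ and include every class-$c$ reference in $U$ with $\|u\|\le(k/n)^{1/d}/C$. On this event, define

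$$I_c(\xi)=h^{-d}\int_Ue^{\langle\xi,\Phi\rangle}d\mu_c,\qquad\hat I_c(\xi)=m_n^{-1}\sum_{i=1}^ke^{\langle\xi,\Phi(z_{c,i})\rangle}.$$

Extend the sum to all class-$c$ references in $U$. The extended sum has mean $I_c$, and (19) bounds its variance by $O(1/m_n)$. The terms with $\|u\|>(k/n)^{1/d}/C$ have expected total $O(e^{-(k/m_n)^{2/d}/C})$. The same bounds hold for gradients. Thus, along any deterministic sequence in $\mathcal B$,

$$|\hat I_c-I_c|+\|\nabla\hat I_c-\nabla I_c\|=O_P(\zeta_n),\qquad\zeta_n=m_n^{-1/2}+e^{-(k/m_n)^{2/d}/C}.\tag{20}$$

Let $J_c=\log I_c+\frac12(h^2\|\theta\|^2+\|\omega\|^2)$, and define $\hat J_c$ in the same way. By dominated convergence and (20), both converge pointwise on $\mathcal B$ to $\log f_c(z)+\Psi$. By the convexity lemma, their minimizers $\xi_c$ and $\hat\xi_c$ tend to $\xi^*$. Convexity also gives

$$\hat J_c(\xi_c)-\|\nabla\hat J_c(\xi_c)\|\,\|\hat\xi_c-\xi_c\|\le\min\hat J_c\le\hat J_c(\xi_c).$$

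Here $\xi_c$ is deterministic, $\nabla J_c(\xi_c)=0$, $I_c(\xi_c)$ is bounded away from zero, and $\nabla I_c(\xi_c)$ is bounded. Equation (20) therefore yields $\min\hat J_c=\min J_c+O_P(\zeta_n)$. The normalizing constants are the same for both classes, so

$$S_{n,k}(z)=E^\varepsilon_{\mu_0|_U}(z)-E^\varepsilon_{\mu_1|_U}(z)+O_P(\zeta_n).$$

Theorem 1, applied to $\mu$ conditioned on $U$, gives convergence to $2\ell(z)$. The AUROC claim follows from (14). By (9), the population residuals are $h^3\theta_c+h^2\omega_c=O(\sqrt\varepsilon)$, where $\xi_c=(\theta_c,\omega_c)$. Substituting them into (12) proves (6).

### D.3 Necessity of the window

Let $\mathcal M$ be a great $d$-sphere, let $\eta\equiv2/3$, and let $f$ equal a constant $P$ on an open cap. Any $P>0$ is possible if the cap is small enough. The target value is $2\log2\in(1,2)$.

In each case below, we show that for every $z$ in the cap, the score lies outside $(1,2)$ with probability bounded away from zero along a common subsequence. Fatou's lemma then rules out consistency at a random test state.

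Near $z$, write $x=u+\sqrt{1-\|u\|^2}\,z$. If a mixture of points with $\|u\|\le\rho$ has mean zero in $u$, then its residual has norm at most $\rho^2$.

**Bounded neighbor count.** Suppose $k$ is constant along a subsequence. Any prescribed labeling of the $2k$ nearest references with $k$ labels of each class has probability at least $3^{-2k}$. Exchanging these labels reverses the sign of the score. Hence $\Pr(S_{n,k}(z)\le0)\ge3^{-2k}$. We may now assume $k\to\infty$.

**Too few neighbors.** Suppose $m_n\ge\lambda k$ along a subsequence, with $\lambda>0$. Let $\rho$ be the value of $\|u\|$ at the $(k+1)$st class-0 neighbor. With $V_d$ the volume of the unit ball, $nPV_d\rho^d/(3k)\to1$ in probability. For sufficiently large $P$, it follows that $\rho^4/\varepsilon\le1/2$ with probability tending to one.

Given $\rho$, the $k$ closer points, in random order, are independent and uniform on a cap. The law of $u_i/\rho$ approaches the uniform law on the unit ball. By the convexity lemma,

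$$\theta\mapsto\log\Big(k^{-1}\sum_ie^{\langle\theta,u_i\rangle/\rho}\Big)$$

has a minimizer with probability tending to one, and its minimum is $o_P(1)$. The tilted weights at this minimizer satisfy $\sum_iw_iu_i=0$, and $\sum_iw_i\log(kw_i)$ is the negative of that minimum. Therefore $S_{n,k}(z)\le E_0(z)\le1/2+o_P(1)$.

**Too small a residual scale.** Suppose $m_n$ is bounded along a subsequence. Put $s=n^{-1/d}$, so that $\beta:=s^4/\varepsilon\ge\beta_0$ for some $\beta_0>0$. For fixed $K>2$, consider the event that both of the following hold:

- Some $d+1$ class-1 references with $\|u\|\le s$ contain zero in the convex hull of their $u$-coordinates.
- No class-0 reference lies within distance $Ks$ of $z$.

The reference counts at scale $s$ converge to independent Poisson variables, so this event has probability bounded away from zero. Since $k\to\infty$, the $d+1$ points are among the selected neighbors except on an event of vanishing probability. They give $E_1(z)\le2\log k+\beta$.

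For class 0, take $v=s^2z/\varepsilon$ in (9). Then $\langle v,x-z\rangle=-\beta\|x-z\|^2/(2s^2)$ and $\varepsilon\|v\|^2=\beta$, so

$$E_0(z)\ge2\log k+\tfrac12\beta K^2-\beta-2\log W,\qquad W=\sum_{i:Y_i=0}e^{-\beta_0\|Z_i-z\|^2/(4s^2)}.$$

Condition on the labels, the class-1 references, and the empty ball. The class-0 references are then independent, with density at most $2\max f$ for large $n$. The conditional mean of $W$ is therefore at most a constant $C$ independent of $K$. By Markov's inequality, with conditional probability at least $1/2$,

$$S_{n,k}(z)\ge\beta_0(K^2/2-2)-2\log(2C).$$

This exceeds 2 for large $K$. Both conditions in (5) are therefore necessary, which completes the proof of Theorem 3. □
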